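# Sharp Limits of the Gramian Dynamical Low-Rank Approximation for SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kazashi, Nobile and Zoccolan obtained a dynamical low-rank approximation of stochastic differential equations (SDEs), and a staggered scheme for it, by matching Gramians. We determine, up to absolute constants, how much this method can amplify the size $\varepsilon$ of the non-tangential part of the coefficients. We work on $[0,1]$ with exact expectations, a rank-$k$ initial datum in $\mathbb R^d$, and normalized Lipschitz coefficients that are measurable in time. The scheme has step $h$ and is compared with Euler–Maruyama.

Let $\sigma^2$ bound the Gramian from below, with $\sigma$ and $h$ small. If $\varepsilon$ is measured along the computed solution, the worst amplification over all ranks is $(\sigma+h)^{-1/2}$ for the scheme. For the continuous equations with $2\le k\le\sigma^{-2}/2$, it is $\min\{\sigma^{-1/2},(k/\sigma)^{1/3}\}$. If $\varepsilon$ is measured on a suitable neighbourhood of the computed solution, the worst amplification of the scheme is $\sqrt{d/(d-k)}$, up to an additive error $O(\sqrt h)$. We also give additive-noise SDEs on which the error of the drift-only scheme tends to zero, while that of the Gramian scheme stays at least $1/16$.

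## Introduction

The *Dynamical Low-Rank Approximation* (DLRA) replaces a high-dimensional evolution by one of rank $k$ whose bases move in time. It goes back to Koch and Lubich [8] for matrix equations, and to Sapsis and Lermusiaux [11] for random systems. In the deterministic theory, the error is controlled by the part of the vector field that is not tangent to the rank-$k$ manifold. Kieri, Lubich and Walach [7] showed that projector splitting retains this property, with constants that do not depend on small singular values.

For SDEs there are competing formulations. In the one analyzed in [3], only the drift moves the deterministic basis. In [6], Kazashi, Nobile and Zoccolan match Gramians instead. They recover the equations of Cao and Lu [1], where the diffusion moves the basis too, and they ask which formulation should be preferred.

The staggered scheme of [6, Section 2.6] is the *DLR Projector Splitting for Euler–Maruyama* of [4]. It performed best in the experiments of [4], but the strong error bounds given there blow up with the inverse of the Gramian. It is suggested in [5, Section 2.1] that those bounds may not be sharp. The error estimate of [1] concerns second moments, and the robust estimates of Riffaud [10] concern a different integrator for linear SDEs.

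The purpose of this article is to find how far the strong error bounds for the Gramian method can be improved. Let $\sigma^2$ be a lower bound for the Gramian. Under the normalization of Section 1, we give three families of examples, each with a matching upper bound.

1. The scheme can amplify its own residual by $(\sigma+h)^{-1/2}$, and by no more. The examples have rank of order $(\sigma+h)^{-1}$, additive scalar noise and an exactly tangent drift. On some of them the Gramian scheme fails completely, while the drift-only scheme is accurate.
2. At a prescribed rank $2\le k\le\sigma^{-2}/2$, the sharp amplification for the continuous equations is $\min\{\sigma^{-1/2},(k/\sigma)^{1/3}\}$. In particular, the exponent at fixed rank is $1/3$.
3. If the coefficients are nearly tangent on a neighbourhood of the computed solution, $\sigma$ disappears and the sharp constant is $\sqrt{d/(d-k)}$.

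These points are treated in Sections 2, 3 and 4. They are worst-case statements: the examples depend on the parameters, and their coefficients jump in time.

The closest earlier counterexample is that of Zhang [12]. It repeatedly rotates the factors of a small singular value to rule out robust second order for deterministic Strang splitting. Our examples also rotate small modes. Here the rotation is caused by the diffusion term of [6], it affects the low-rank error rather than the order in $h$, and it persists in continuous time.

## 1 The Gramian framework of [6]

Let $W$ be an $m$-dimensional Brownian motion on a filtered probability space, and consider
$$
dX^{\rm true}_t=a(t,X^{\rm true}_t)\,dt+b(t,X^{\rm true}_t)\,dW_t,\qquad X_0^{\rm true}=X_0,\qquad t\in[0,1],
$$
in $\mathbb R^d$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$. The letters $c,C$ denote positive absolute constants.

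A random vector $Z$ is identified with the operator $f\mapsto\mathbb E[Zf]$ from $L^2(\Omega)$ to $\mathbb R^d$. Its Hilbert–Schmidt norm is $\|Z\|$, and $ZZ^*=\mathbb E[ZZ^\top]$. This defines the rank of $Z$ and its singular values $\sigma_j(Z)$. We denote by $P_Z$ the orthogonal projector onto the range of $Z$, and by $Q_Z$ the one onto the span of its components. For an orthogonal projector $Q$ on $L^2(\Omega)$, the vector $ZQ$ is obtained by applying $Q$ to each component.

**Definition 1.1 (admissible data).** The data are *admissible* if:

1. $a,b$ are Borel and $1$-Lipschitz in $x$, with $|a(t,0)|,|b(t,0)|\le1$;
2. $X_0$ is $\mathcal F_0$-measurable, has rank $k<d$, and satisfies $\|X_0\|\le1$.

All data below are admissible. The Gramian DLRA is $X_t=U_t^\top Y_t$, where the deterministic matrix $U_t\in\mathbb R^{k\times d}$ has orthonormal rows and
$$
dY_t=U_ta_t\,dt+U_tb_t\,dW_t,\qquad
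C_{Y_t}\dot U_t=\big(\mathbb E[Y_ta_t^\top]+U_t\mathbb E[b_tb_t^\top]\big)P_t^\perp. \tag{1}
$$
Here $C_Y=\mathbb E[YY^\top]$, and $a_t,b_t,P_t,Q_t$ are evaluated at $X_t$. The smallest eigenvalue of $C_{Y_t}$ is $\sigma_k(X_t)^2$.

With $h=1/N$ and $t_n=nh$, the staggered scheme is
$$
\begin{aligned}
\tilde Y_{n+1}&=Y_n+hU_na_n+U_nb_n\Delta W_n,\\
C_{\tilde Y_{n+1}}(\tilde U_{n+1}-U_n)&=h\big(\mathbb E[\tilde Y_{n+1}a_n^\top]+U_n\mathbb E[b_nb_n^\top]\big)P_n^\perp,
\end{aligned}\tag{2}
$$
followed by $X_{n+1}=\tilde U_{n+1}^\top\tilde Y_{n+1}$ and reorthonormalization. We consider runs in which all these Gramians are invertible. Since $Q_{n+1}$ projects onto the span of $\tilde Y_{n+1}$, the scheme reads
$$
X_{n+1}=\hat X_nQ_{n+1},\qquad \hat X_n:=X_n+ha_n+b_n\Delta W_n. \tag{3}
$$
In particular $\|X_{n+1}\|\le\|\hat X_n\|$, and Gronwall's lemma gives $\|X_n\|+\|a_n\|+\|b_n\|\le C$. The equation for $Y$ gives the same bounds for (1).

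The local and accumulated *defects* are
$$
R_n:=\hat X_n-X_{n+1}=P_n^\perp(ha_n+b_n\Delta W_n)Q_{n+1}^\perp,\qquad D_n:=\sum_{j<n}R_j .
$$
Let $X_n^{\rm EM}$ be the Euler–Maruyama solution started at $X_0$. The *error* and the *residual* are
$$
\mathrm{Err}:=\max_n\|X_n^{\rm EM}-X_n\|,\qquad
\varepsilon_{\rm res}:=\max_n\max\{\|P_n^\perp a_nQ_{n+1}^\perp\|,\ \|P_n^\perp b_n\|\}.
$$
In all our discrete examples Euler–Maruyama is exact, so $\mathrm{Err}$ is also the error against the true solution.

The difference $X_n^{\rm EM}-X_n-D_n$ is the sum of the differences of the Euler increments. Hence Lipschitz continuity, the Itô isometry and Gronwall's lemma give
$$
\tfrac13\max_n\|D_n\|\le\mathrm{Err}\le C\max_n\|D_n\|. \tag{4}
$$

The *drift-only scheme* [4, Algorithm 2] omits $U_n\mathbb E[b_nb_n^\top]$ from (2). Its local defect is $hP_n^\perp a_nQ_{n+1}^\perp+P_n^\perp b_n\Delta W_n$, and the same argument yields
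$$
\mathrm{Err}\le C\varepsilon_{\rm res}\qquad\text{for the drift-only scheme.} \tag{5}
$$

**Remark 1.2 (residual and modelling error).** The modelling error of [4], recalled in [5, (14)], is the supremum of the non-tangential parts over all rank-$k$ vectors in a ball centred at $0$ that contains the computed solution. Letting $Z\to0$ shows that it is at least the spectral norm of $b(t,0)$. It is therefore not small for additive noise of unit spectral norm, even when the solution has rank exactly $k$. The residual is computable along the run, and by (5) it suffices for the drift-only scheme. Sections 2 and 3 concern the residual, so their examples do not contradict [4].

## 2 Sharp bounds: the staggered scheme

In this section we find the best replacement of (5) for the scheme (2). We first show that noise alone can turn a mode. We then alternate turns with pushes by the drift, and finally prove that no other problem is worse.

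**Theorem 2.1.**

(i) *If $\sigma_k(X_n)\ge\sigma>0$ for all $n$, then*
$$\mathrm{Err}\le C\,\frac{\varepsilon_{\rm res}}{\sqrt{\sigma+h}}.$$

(ii) *Let $\sigma,\varepsilon>0$ and $\sigma+h\le c$. There are admissible data with $m=1$, rank $k$ of order $(\sigma+h)^{-1}$, and coefficients independent of $x$, such that $\sigma_k(X_n)\ge\sigma$ and $P_n^\perp a_n=0$ for all $n$, and*
$$
\varepsilon_{\rm res}\le\varepsilon,\qquad \mathrm{Err}\ge c\min\Big\{1,\frac{\varepsilon}{\sqrt{\sigma+h}}\Big\}.
$$

### 2.1 Turns and pushes

If $b_n=0$ and $P_n^\perp a_n=0$, then $X_{n+1}=X_n+ha_n$. We call a sequence of such steps a *push*. The second operation is the following *turn*.

**Lemma 2.2.** *Let $m=1$ and $X_n=uy+X'$, where $u$ is a unit vector, $u^\top X'=0$, and $y\ne0$ is orthogonal in $L^2(\Omega)$ to the components of $X'$. Let $\nu$ be a unit vector with $\nu^\top X_n=0$. Fix an integer $L\ge8$, an angle $|\varphi|\le\pi$, and $q\in(0,1]$.*

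*There are deterministic diffusion vectors in $\operatorname{span}\{u,\nu\}$ for which $L$ steps with zero drift give*
$$
X_{n+L}=\lambda\,(u\cos\varphi+\nu\sin\varphi)(y+w)+X',\qquad \lambda=\cos(\varphi/L)^{-L}\in[1,2^{8/L}].
$$
*Here $w$ is a linear combination of the $L$ Brownian increments, and $\|w\|^2=((1+q/L)^L-1)\|y\|^2$. During these steps the norm of the mode stays in $[\|y\|,C\|y\|]$, and*
$$
|P_jb_j|\le C\|y\|\sqrt{\frac q{Lh}},\qquad |P_j^\perp b_j|\le C\,\frac{\|y\|\,|\varphi|}{\sqrt{qLh}}. \tag{6}
$$

*Proof.* Take $b_n=\beta u+r\nu$, with
$$
\beta=\|y\|\sqrt{\frac q{Lh}},\qquad r=\tan(\varphi/L)\,\frac{(1+q/L)\|y\|^2}{h\beta}.
$$
Put $\tilde y=y+\beta\Delta W_n$, so that $\|\tilde y\|^2=(1+q/L)\|y\|^2$. Both $\tilde y$ and $\Delta W_n$ are orthogonal to the components of $X'$. Hence $Q_{n+1}\Delta W_n=h\beta\tilde y/\|\tilde y\|^2$, and (3) gives
$$X_{n+1}=\big(u+\tan(\varphi/L)\,\nu\big)\tilde y+X'.$$
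Thus $u$ turns by $\varphi/L$, and the mode becomes $\tilde y/\cos(\varphi/L)$. Repeat the step with the rotated pair $(u,\nu)$ and the new mode. The bound on $\lambda$ follows from $-\log\cos x\le0.52\,x^2$ for $|x|\le\pi/8$. The other bounds follow from the formulas for $\beta$ and $r$. ∎

### 2.2 The example

*Proof of Theorem 2.1(ii).* Set
$$
L=8\lceil\sigma/h\rceil,\qquad \ell=Lh,\qquad s=\ell/2,\qquad k=\lfloor1/(4\ell)\rfloor .
$$
Then $4(\sigma+h)\le\ell\le8(\sigma+h)$. Take any $d>k$, put $\nu=e_{k+1}$, and let $X_0=s\sum_{j\le k}\xi_je_j$, with independent symmetric signs $\xi_j$.

Fix $\varphi\in(0,\pi/2]$. For $j=1,\dots,k$ in turn, perform a stage made of four phases of $L$ steps each.

1. Push with $a=e_j/2$. The $j$-th mode acquires mean $s$.
2. Turn this mode by $\varphi$ towards $\nu$, with $q=1$. Its direction is now $u_j=e_j\cos\varphi+\nu\sin\varphi$, and its mean is $\lambda s$.
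3. Push with $a=-\lambda u_j/2$. The mean returns to zero.
4. Turn the mode back to the direction $e_j$, with $q=1$.

After the last stage set $a=b=0$. The coefficients are constant on each mesh interval.

The modes are independent, and at most one of them has nonzero mean at any time. They are therefore orthogonal, and Lemma 2.2 applies. Their norms lie in $[s,Cs]$, so $\sigma_k(X_n)\ge\sigma$. Moreover $|a|\le1$ and $P_n^\perp a_n=0$, and (6) gives
$$
\|X_0\|+|b_n|\le C\sqrt\ell,\qquad \varepsilon_{\rm res}\le C_1\varphi\sqrt\ell .
$$
The data are admissible when $\ell$ is small.

At the final time $\mathbb EX_N=0$. In the true solution the two pushes of a stage do not cancel, because they point in different directions. Indeed,
$$
\mathrm{Err}\ge|\nu^\top\mathbb EX_1^{\rm true}|=k\lambda s\sin\varphi\ge\tfrac1{16}\sin\varphi. \tag{7}
$$
Choose $\varphi=\min\{\pi/2,\ \varepsilon/(C_1\sqrt\ell)\}$. ∎

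### 2.3 The upper bound

*Proof of Theorem 2.1(i).* Put $r_j=P_j^\perp b_j$. Then
$$
D_n=\sum_{j<n}hP_j^\perp a_jQ_{j+1}^\perp+\sum_{j<n}r_j\Delta W_j-G_n,\qquad G_n:=\sum_{j<n}(r_j\Delta W_j)Q_{j+1}.
$$
The first two sums have norm at most $\varepsilon_{\rm res}$. The triangle inequality gives $\|G_n\|\le\varepsilon_{\rm res}/\sqrt h$. By (4), it remains to show that $\|G_n\|\le C\varepsilon_{\rm res}/\sqrt\sigma$ when $\sigma\ge2h\max_j\|a_j\|$.

Fix $f\in L^2(\Omega)$ with $\|f\|=1$, and let $f_j=\mathbb E[f|\mathcal F_{t_{j+1}}]-\mathbb E[f|\mathcal F_{t_j}]$. Write $Q_{j+1}f=v_j^\top\tilde Y_{j+1}=A_j+M_j$, with the orthogonal summands
$$
A_j=v_j^\top(Y_j+hU_ja_j),\qquad M_j=v_j^\top U_jb_j\Delta W_j .
$$
Since $1\ge\|A_j\|\ge\sigma|v_j|/2$, we have $|v_j|\le2/\sigma$. As $Q_j^\perp f$ is orthogonal to $Y_j$,
$$
\begin{aligned}
\|A_j\|^2+\|M_j\|^2&=\langle f,A_j+M_j\rangle\\
&=\langle Q_jf,A_j\rangle+h\langle Q_j^\perp f,v_j^\top U_ja_j\rangle+\langle f_j,M_j\rangle\\
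&\le\tfrac12\|Q_jf\|^2+\tfrac12\|A_j\|^2+Ch/\sigma+\|f_j\|^2+\tfrac14\|M_j\|^2 .
\end{aligned}
$$
Rearranging gives
$$
\|Q_{j+1}f\|^2+\tfrac12\|M_j\|^2\le\|Q_jf\|^2+2\|f_j\|^2+Ch/\sigma .
$$
Summing over $j$, we obtain $\sum_j\|M_j\|^2\le C/\sigma$. If $r_j^i$ is the $i$-th row of $r_j$, then the $i$-th component of $G_n$ satisfies
$$
\langle G_n^i,f\rangle=\sum_{j<n}\langle r_j^i\Delta W_j,M_j\rangle\le \frac C{\sqrt\sigma}\Big(\sum_jh\|r_j^i\|^2\Big)^{1/2}.
$$
Take the supremum over $f$, square, and sum over $i$. ∎

### 2.4 Comparison with the drift-only scheme

The failure in (7) is not caused by a lack of low-rank structure in the true solution.

**Proposition 2.3.** *Let $\delta>0$ be small and $h\le\delta^2$. Take the example of Section 2.2 with $\sigma=\delta^2$ and $\varphi=\pi/2$. Its true solution stays within $C\delta$ of a deterministic path. The Gramian scheme has $\mathrm{Err}\ge1/16$. The drift-only scheme, with the same rank, step and initial datum, has $\mathrm{Err}\le C\delta\log(1/\delta)$.*

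*Proof.* The first two claims follow from $\|X_0\|+|b|\le C\delta$ and (7).

Let $V_n$ be the drift-only solution, and let $P_n,Q_n$ now denote its projectors. Since $a$ and $b$ are deterministic,
$$
V_{n+1}=V_n+P_n(ha_n+b_n\Delta W_n)+hP_n^\perp a_n\,(Q_{n+1}1).
$$
The centred covariance of $\tilde Y_{n+1}$ dominates that of $Y_n$, and reorthonormalization is an invertible linear map. Hence the rank stays equal to $k$.

By orthogonality, $\|V_n-\mathbb EV_n\|^2$ grows by at most $h|b_n|^2+h^2$ per step. Therefore
$$
\|V_n-\mathbb EV_n\|\le C\delta,\qquad
\mathbb EV_{n+1}-\mathbb EV_n=h(P_n+\pi_nP_n^\perp)a_n, \tag{8}
$$
where $\pi_n=\|Q_{n+1}1\|^2\le1$.

By induction, until stage $j$ begins we have $V_n=s\xi_je_j+V_n'$, where $e_j^\top V_n'=0$ and $V_n'$ is independent of $\xi_j$. So $e_j$ is in the range when stage $j$ begins, and the range does not move during phases 1 and 2. By (8), the quantity $-\nu^\top\mathbb EV_n$ changes only in phase 3, where it grows by at least $h\pi_n/2$ per step.

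At the start of phase 3, the variable $e_j^\top V_n$ has mean $s$ and norm at most $Cs$. Each step of this phase moves $V_n$ by at most $h$ in $L^2$. During the first $L/4$ steps, $e_j^\top(V_n+hP_na_n)$ therefore has mean at least $s/2$ and norm at most $Cs$. It lies in the range of $Q_{n+1}$, so $\pi_n\ge c$. Consequently
$$|\mathbb EV_n|\ge ct_n-C\delta^2.$$

In a step with $a_n\neq0$ we have $b_n=0$. The component of $V_n+hP_na_n$ along its mean then lies in the range of $Q_{n+1}$. Dividing this component by its expectation and using (8), we get $\|Q_{n+1}^\perp1\|\le C\min\{1,\delta/t_n\}$. The accumulated defect is thus at most
$$
C\delta+Ch\sum_n\min\{1,\delta/t_n\}\le C\delta\log(1/\delta).
$$
Conclude by (4), which also holds for this scheme. ∎

## 3 Sharp bounds: the continuous equations at prescribed rank

The example of Section 2 uses a fresh mode at every stage. At a prescribed rank the modes must be reused, and the drift must remove the noise they have absorbed. Lipschitz continuity limits how fast this can be done, which leads to a different exponent.

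For a solution of (1) on $[0,1]$, put
$$
\mathrm{Err}=\sup_t\|X_t^{\rm true}-X_t\|,\qquad
\varepsilon_{\rm res}=\operatorname*{ess\,sup}_t\max\{\|P_t^\perp a_tQ_t^\perp\|,\|P_t^\perp b_t\|\}.
$$
The equivalence (4) holds, with the same proof, for
$$D_t=X_0+\int_0^ta_s\,ds+\int_0^tb_s\,dW_s-X_t.$$

**Theorem 3.1.** *Let $K(k,\sigma)=\min\{\sigma^{-1/2},(k/\sigma)^{1/3}\}$.*

(i) *Every solution of (1) with $\sigma_k(X_t)\ge\sigma>0$ on $[0,1]$ satisfies $\mathrm{Err}\le CK(k,\sigma)\,\varepsilon_{\rm res}$.*

(ii) *Let $0<\sigma\le c$ and $2\le k\le\sigma^{-2}/2$. There are admissible data with $d=k+1$ and $m=1$, and a solution of (1) with $\sigma_k(X_t)\ge\sigma$ on $[0,1]$, such that*
$$\mathrm{Err}\ge cK(k,\sigma)\,\varepsilon_{\rm res}>0.$$
*The residual can be taken arbitrarily small.*

### 3.1 The example

The small modes will be rapidly oscillating functions of larger ones, like the correctors of periodic homogenization.

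*Proof of Theorem 3.1(ii).* Let $p=\lfloor\frac12\min\{k,\sigma^{-1/2}\}\rfloor$, and let $c_1$ be a small absolute constant. For small $\sigma$, we can choose $\omega$ with $\omega^2/4$ an integer and
$$
c_1(p/\sigma)^{1/3}\le\omega\le2c_1(p/\sigma)^{1/3}.
$$
Then
$$
\omega\ge cK(k,\sigma),\qquad \sigma\omega^3/p\le8c_1^3,\qquad \sigma\omega^2\le4c_1^2. \tag{9}
$$

Divide $[0,1]$ into $\omega^2/4$ stages, labelled cyclically by $j=1,\dots,p$. Each stage has four phases of length $\omega^{-2}$. In a stage labelled $j$:

- $\mu_j$ rises linearly from $0$ to $1$ in phase 1, equals $1$ in phase 2, and returns linearly to $0$ in phase 3;
- $\chi_j$ equals $1$ in phases 2 and 4.

At all other times $\mu_j$ and $\chi_j$ vanish. Define
$$
g_j(t)=\exp\Big(\frac{\omega^2}2\int_0^t\Big(\chi_j-\frac1{2p}\Big)\,ds\Big).
$$
The integrand is periodic with mean zero, and the integral is at most $2\omega^{-2}$ in modulus. Hence $g_j\in[e^{-1},e]$.

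*The stochastic basis.* Let the $z_j(0)$ be independent and uniform on $[-\pi/\omega,\pi/\omega]$, and set
$$
dz_j=\chi_j\,dW,\qquad y_j=4\sigma\big(g_j\cos(\omega z_j)+\mu_j\big).
$$
Itô's formula gives
$$
dy_j=4\sigma\Big(\dot\mu_j-\frac{\omega^2}{4p}g_j\cos(\omega z_j)\Big)dt-4\sigma\omega\chi_jg_j\sin(\omega z_j)\,dW. \tag{10}
$$
Let $Y$ consist of the $z_j$, the $y_j$, and $k-2p$ further independent symmetric signs multiplied by $\sigma$, constant in time. The formulas above have the form $dY=\alpha(t,Y)\,dt+\beta(t,Y)\,dW$.

The $z_j(t)$ use disjoint increments of $W$, so they are independent. They are symmetric, and $\omega z_j(t)$ is uniform modulo $2\pi$. At most one $\mu_j$ is nonzero at any time. It follows that $C_Y$ is diagonal, with
$$
\mathbb Ez_j^2\ge\frac{\pi^2}{3\omega^2}\ge\sigma^2,\qquad
\mathbb Ey_j^2=16\sigma^2\big(g_j^2/2+\mu_j^2\big)\in[\sigma^2,C\sigma^2].
$$

*The deterministic basis.* Fix $\varphi\in(0,1]$. In every stage, let $\vartheta(t)$ vanish in phase 1, rise linearly to $\varphi$ in phase 2, stay there in phase 3, and return linearly to $0$ in phase 4. The rows of $U_t$ are $e_1,\dots,e_k$, except that in a stage labelled $j$ the row belonging to $y_j$ is $e_{p+j}\cos\vartheta+e_{k+1}\sin\vartheta$. The unit normal is then $\nu_t=-e_{p+j}\sin\vartheta+e_{k+1}\cos\vartheta$.

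*The coefficients.* In a stage labelled $j$, define
$$
a(t,x)=U_t^\top\alpha(t,U_tx),\qquad
b(t,x)=U_t^\top\beta(t,U_tx)+\rho(t)\sin(\omega x_j)\,\nu_t,
$$
where
$$
\rho=-\frac{\dot\vartheta\;\mathbb Ey_j^2}{2\sigma\omega g_j},\qquad\text{so that}\qquad|\rho|\le C\varphi\sigma\omega .
$$
The first equation of (1) holds by construction, and $P_t^\perp a_t=0$. The vector $\mathbb E[\beta\sin(\omega z_j)]$ vanishes outside the position of $y_j$, where it equals $-2\sigma\omega\chi_jg_j$. The second equation of (1) therefore says that the row of $y_j$ has velocity $\dot\vartheta\,\nu_t$ and that the other rows are fixed. Thus $(U,Y)$ solves (1), and $0<\varepsilon_{\rm res}\le C\varphi\sigma\omega$.

By (10),
$$
\operatorname{Lip}a\le C\sigma\omega^3/p,\qquad |a|+\operatorname{Lip}b\le C\sigma\omega^2,\qquad |b(t,0)|\le1.
$$
Also $\|X_0\|^2\le Cp\omega^{-2}+8p\sigma^2+k\sigma^2\le Cc_1^{-2}\sqrt\sigma+\frac12$. By (9), the data are admissible when first $c_1$ and then $\sigma$ are small.

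Finally, $\mathbb EX_0=\mathbb EX_1=0$, so $\mathbb ED_1=\int_0^1U_t^\top\mathbb E\alpha\,dt$. Only phase 3 contributes to its last coordinate, by $-4\sigma\sin\varphi$ in each stage. Hence
$$\|D_1\|\ge\sigma\omega^2\sin\varphi\ge c\,\omega\,\varepsilon_{\rm res}.$$
Now use (4) and (9). The residual tends to zero with $\varphi$. ∎

### 3.2 The upper bound

Write $\alpha_t=U_ta_t$, $\beta_t=U_tb_t$ and $B_t=\mathbb E[\beta_t\beta_t^\top]$. The next lemma bounds the rate at which noise can renew the stochastic basis. It uses the log-determinant argument familiar from stochastic regression [9], applied to a covariance that forgets the distant past.

**Lemma 3.2.** *If $C_{Y_t}\succeq\sigma^2I$ on $[0,1]$, then*
$$\int_0^1\operatorname{tr}(C_{Y_t}^{-1}B_t)\,dt\le C(k/\sigma)^{2/3}.$$

*Proof.* For $s\le t$, put
$$Y_t^s=Y_t-\mathbb E[Y_t|\mathcal F_{s\vee0}],\qquad \alpha_t^s=\alpha_t-\mathbb E[\alpha_t|\mathcal F_{s\vee0}].$$
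For fixed $s$ and $t\ge s\vee0$, we have $dY_t^s=\alpha_t^s\,dt+\beta_t\,dW_t$. The map $y\mapsto U_ta(t,U_t^\top y)$ is $1$-Lipschitz, and conditional expectation is the best approximation in $L^2$. Hence
$$\|\alpha_t^s\|^2\le\|Y_t-Y_{s\vee0}\|^2\le C(t-s).$$

Let $\tau=(k\sigma^2)^{1/3}$. Since $k\sigma^2\le\|X_0\|^2$, we have $\tau\le1$. Denote by $w_t(ds)$ the probability measure $\tau^{-1}e^{-(t-s)/\tau}ds$ on $(-\infty,t]$, and set
$$
H_t=\sigma^2I+\int\mathbb E[Y_t^s(Y_t^s)^\top]\,w_t(ds).
$$
Then $H_0=\sigma^2I$ and $\sigma^2I\preceq H_t\preceq2C_{Y_t}$. By Itô's formula, for almost every $t$,
$$
\dot H_t=B_t-\frac{H_t-\sigma^2I}\tau+\Gamma_t+\Gamma_t^\top,\qquad
\Gamma_t=\int\mathbb E[\alpha_t^s(Y_t^s)^\top]\,w_t(ds).
$$
The Cauchy–Schwarz inequality gives
$$
|\operatorname{tr}(H_t^{-1}\Gamma_t)|\le C\sqrt\tau\,\Big(\operatorname{tr}\big(H_t^{-1}(H_t-\sigma^2I)H_t^{-1}\big)\Big)^{1/2}\le C\frac{\sqrt{k\tau}}\sigma=\frac{Ck}\tau .
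$$
Thus $\operatorname{tr}(H_t^{-1}B_t)\le\frac d{dt}\log\det H_t+Ck/\tau$. By the arithmetic–geometric mean inequality,
$$\log\det(H_1/\sigma^2)\le k\log(1+C\tau^{-3})\le Ck/\tau.$$
The claim follows from $C_{Y_t}^{-1}\preceq2H_t^{-1}$ and $k/\tau=(k/\sigma)^{2/3}$. ∎

*Proof of Theorem 3.1(i).* Put $r_t=P_t^\perp b_t$. By (1),
$$
D_t=\int_0^tP_s^\perp a_sQ_s^\perp\,ds+\int_0^tr_s\,dW_s-G_t,\qquad
G_t=\int_0^t\mathbb E[r_s\beta_s^\top]C_{Y_s}^{-1}Y_s\,ds .
$$
The first two terms have norm at most $\varepsilon_{\rm res}$. Since $\|\dot G_t\|^2\le\|r_t\|^2\operatorname{tr}(C_{Y_t}^{-1}B_t)$, Lemma 3.2 gives $\|G_t\|\le C\varepsilon_{\rm res}(k/\sigma)^{1/3}$.

For the other bound, fix $f\in L^2(\Omega)$ with $\|f\|=1$. Let $\int_0^1\psi_t^\top dW_t$ be its orthogonal projection onto the Itô integrals, and put $v_t=C_{Y_t}^{-1}\mathbb E[Y_tf]$. Then $|v_t|\le1/\sigma$ and $\frac d{dt}\mathbb E[Y_tf]=\mathbb E[\alpha_tf+\beta_t\psi_t]$. Differentiating $\|Q_tf\|^2=\mathbb E[Y_tf]^\top C_{Y_t}^{-1}\mathbb E[Y_tf]$, we obtain
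$$
\frac d{dt}\|Q_tf\|^2=2\langle v_t^\top\alpha_t,Q_t^\perp f\rangle+2\langle\beta_t^\top v_t,\psi_t\rangle-\|\beta_t^\top v_t\|^2 .
$$
As $\int_0^1\|\psi_t\|^2dt\le1$, it follows that $\int_0^1\|\beta_t^\top v_t\|^2dt\le C/\sigma$. Finally,
$$\langle G_t^i,f\rangle=\int_0^t\mathbb E[r_s^i\beta_s^\top v_s]\,ds.$$
As in Section 2.3, this gives $\|G_t\|\le C\varepsilon_{\rm res}/\sqrt\sigma$. Conclude by (4). ∎

## 4 Sharp bounds: approximability on a neighbourhood

We return to the scheme (2), and assume that the coefficients are nearly tangent also near the computed solution. The constant no longer depends on $\sigma$, but it still cannot be made absolute. Put
$$
\kappa=\frac d{d-k},\qquad \delta=\sqrt\kappa\,\varepsilon+\sqrt h,
$$
and consider the condition
$$
\|P_Z^\perp a(t_n,Z)Q_Z^\perp\|\le\varepsilon,\qquad \|P_Z^\perp b(t_n,Z)\|\le\varepsilon. \tag{11}
$$

**Theorem 4.1.**

(i) *Suppose that, for every $n$, (11) holds for all rank-$k$ vectors $Z\in L^2(\Omega;\mathbb R^d)$ with $\|Z-X_n\|\le3\delta$ and $\|Z\|\le\|X_n\|$. Then*
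$$\mathrm{Err}\le C(\sqrt\kappa\,\varepsilon+\sqrt h).$$

(ii) *Let $1\le k<d$ and $0<\varepsilon\le1/(36\kappa)$. For every sufficiently small $h$, there are admissible data with $m=1$ such that (11) holds for every $n$ and all rank-$k$ vectors with $\|Z-X_n\|\le1/(6\sqrt\kappa)$, and*
$$\mathrm{Err}\ge c\sqrt\kappa\,\varepsilon.$$

For $h\le\varepsilon^2$ the radius in (ii) is at least $3\delta$, so these examples satisfy the hypothesis of (i).

### 4.1 The example

*Proof of Theorem 4.1(ii).* If $\kappa\le2$, take $a=0$ and $b=\varepsilon\nu$, with $\nu$ a unit vector normal to the range of $X_0$. Then $X_n=X_0$ and $\mathrm{Err}=\varepsilon$.

Let $\kappa>2$. Put $p=\lfloor k/2\rfloor\ge d/6$ and $g=\varepsilon/(2\sqrt{d-k})$. The coordinates $p+1,\dots,k$ of $X_0$ are independent and uniform on $[-k^{-1/2},k^{-1/2}]$, and they will never change. The coordinates beyond $k$ start at zero. The drift is
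$$
a(t,x)=\gamma(t)\sum_{j\le p}\sqrt2\cos(\pi\sqrt k\,x_{p+j})\,e_j,\qquad 0\le\gamma\le g,
$$
and the diffusion will be independent of $x$, with $|b|\le\varepsilon$. Along the run $a_n=\gamma(t_n)\sum_j\zeta_je_j$, where the $\zeta_j$ are fixed, orthonormal, and orthogonal to the frozen coordinates.

We have $|a|\le\varepsilon\sqrt\kappa$ and $\operatorname{Lip}a\le3\varepsilon\sqrt\kappa$. Since $P_Z^\perp$ has rank $d-k$,
$$
\|P_Z^\perp a(t_n,Z)\|\le g\sqrt{d-k}+3\varepsilon\sqrt\kappa\,\|Z-X_n\|\le\varepsilon
$$
on the stated neighbourhood. This proves (11).

We define $\gamma$ and $b$ in rounds. At the start of round $i$, coordinate $j\le p$ equals $s_i(\zeta_j+\xi_j)$. The $2p$ variables $\zeta_j,\xi_j$ are orthonormal and orthogonal to the frozen coordinates. Initially the $\xi_j$ are independent symmetric signs. With $M$ and $s_0$ to be chosen, let
$$
L_i=\Big\lceil\frac{7s_i}{pgh}\Big\rceil,\qquad \ell_i=L_ih,\qquad q_i=M\ell_i .
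$$
The round has two halves.

1. Turn the $p$ modes, one after another, by the angle $\pi$ through $\nu=e_{k+1}$, with parameters $L_i,q_i$. By Lemma 2.2, coordinate $j$ becomes $-\lambda s_i\zeta_j+s_{i+1}\xi_j'$. The $\xi_j'$ have the same orthogonality properties as the $\xi_j$, and
$$s_i\le s_{i+1}\le2^{8/L_i}\sqrt{1+4q_i}\;s_i.$$
2. Push for $pL_i$ steps with $\gamma=(\lambda s_i+s_{i+1})/(p\ell_i)$. Coordinate $j$ becomes $s_{i+1}(\zeta_j+\xi_j')$. The terms $s_{i+1}\xi_j'$ keep the rank equal to $k$ during the push.

We perform as many rounds as fit in $[0,1]$, and then set $\gamma=0$ and $b=0$.

It remains to choose the parameters. Take $s_0\le pg$ and $h\le(s_0/(pg))^2$. Then
$$\frac{7s_i}{pg}\le\ell_i\le\frac{8s_i}{pg},\qquad \frac1{L_i}\le\ell_i.$$
By (6),
$$
|P_n^\perp b_n|\le Cpg/\sqrt M,\qquad |P_nb_n|\le Cs_i\sqrt M .
$$
Fix $M$ so large that the first bound is at most $\varepsilon/2$.

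As long as Lemma 2.2 applies, we have $s_{i+1}\le s_ie^{(2M+6)\ell_i}$. Since $\sum_i\ell_i\le1$, this gives $s_i\le s_0e^{2M+6}$. For small enough $s_0$, induction therefore shows that in every round
$$
q_i\le1,\qquad 2p\ell_i\le\tfrac14,\qquad L_i\ge8,\qquad |b_n|\le\varepsilon,\qquad s_i\le g/32,
$$
and that $\|X_0\|\le1$. Moreover $2s_i\le\lambda s_i+s_{i+1}\le7s_i$, so $g/4\le\gamma\le g$ during the pushes.

The pushes occupy at least a quarter of $[0,1]$. Hence the $j$-th coordinate of $X_1^{\rm true}$ has inner product at least $g/16$ with $\zeta_j$. For $X_N$ this inner product is at most $g/32$. Therefore
$$\mathrm{Err}\ge g\sqrt p/32\ge c\sqrt\kappa\,\varepsilon.\qquad∎$$

**Remark 4.2 (failure in the plane).** The same rounds can be run with $p=k=1$, $d=2$, $\zeta_1=1$, $g=1$, no frozen coordinates, and $a=\gamma(t)e_1$. For every $\varepsilon\in(0,1]$ and all sufficiently small $h$, this gives a planar SDE with $|b|\le\varepsilon$, $P_n^\perp a_n=0$ and $\mathrm{Err}\ge1/32$. So the residual alone does not control the error even at rank one.

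### 4.2 The upper bound

We first need to pass from projectors to general operators. For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\|\cdot\|_*$ the nuclear norm.

**Lemma 4.3.** *Let $A,B$ be bounded operators defined on the same Hilbert space, with $\ker B\ne\{0\}$. Suppose that $\|A\Pi\|\le M$ for every finite-rank orthogonal projector $\Pi$ with $\|B\Pi\|\le\delta$. Then every finite-rank operator $T$ satisfies*
$$\|AT\|\le6M\max\{\|T\|_{\rm op},\|BT\|/\delta\}.$$

*Proof.* Normalize the maximum to $1$, and write $TT^*=\sum_iw_iv_iv_i^*$ with orthonormal $v_i$. The vector $w$ lies in the polytope
$$0\le w_i\le1,\qquad \sum_iw_i\|Bv_i\|^2\le\delta^2.$$
The linear function $\sum_iw_i\|Av_i\|^2$ is maximal at a vertex, where at most one coordinate is fractional.

The coordinates equal to $1$ contribute at most $M^2$. A fractional coordinate contributes $\|Av\|^2$, where $\|v\|\le1$ and $\|Bv\|\le\delta$. Take a unit vector $\nu\in\ker B$. The hypothesis applies to the lines spanned by $\nu$ and by $2\nu+v$, because $1\le\|2\nu+v\|\le3$. Hence $\|Av\|\le5M$, and $\|AT\|^2\le26M^2$. ∎

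**Lemma 4.4.** *Assume the hypothesis of Theorem 4.1(i). Let $\Lambda\in\mathbb R^{d\times d}$ satisfy $\|\Lambda\|_{\rm op}\le3$ and $\|\Lambda X_n\|\le\delta$. Then $\|\Lambda b_n\|\le C\delta$, and*
$$\Lambda a_n=SX_n+E,\qquad S\in\mathbb R^{d\times d},\qquad \|S\|_{\rm op}\le C,\qquad \|E\|\le C\delta.$$

*Proof.* We drop the index $n$. Let $P'$ and $Q'$ be finite-rank orthogonal projectors on $\mathbb R^d$ and $L^2(\Omega)$, with $\|P'X\|,\|XQ'\|\le\delta$. Split $P'$ into at most $2\kappa$ mutually orthogonal projectors $P_i'$ of rank at most $d-k$. Put
$$Z_0=X(I-Q'),\qquad Z_i=(I-P_i')Z_0.$$

Each $Z_i$ has rank at most $k$, with $\|Z_i-X\|\le2\delta$ and $\|Z_i\|\le\|X\|$. The kernels of $P_i'$ and $Q'$ have dimension at least $k$. Hence $Z_i$ is a limit of rank-$k$ vectors $Z$ with $P_i'Z=0$, $ZQ'=0$ and $\|Z\|\le\|X\|$. Passing to the limit in (11) gives $\|P_i'a(Z_i)Q'\|\le\varepsilon$.

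By Lipschitz continuity, $\|P_i'a(Z_0)Q'\|\le\varepsilon+\|P_i'X\|$. Sum the squares over $i$, and use $\|X-Z_0\|\le\delta$. With the same argument for $b$, we get
$$
\|P'aQ'\|+\|P'b\|\le C\delta .
$$

Apply Lemma 4.3 on $\mathbb R^d$, with $B=X^*$ and $T=\Lambda^\top$. This gives $\|\Lambda aQ'\|+\|\Lambda b\|\le C\delta$. Apply it again on $L^2(\Omega)$, with $A=\Lambda a$ and $B=X$. For every finite-rank orthogonal projector $\Pi$, we obtain
$$\|A\Pi\|^2\le C_0(\delta^2+\|X\Pi\|^2).$$

Let $J$ be the positive part of the finite-rank operator $A^*A-C_0X^*X$. Choosing $\Pi$ as the projector onto its range gives $\operatorname{tr}J\le C_0\delta^2$. Since $A^*A\preceq C_0X^*X+J$, the map
$$(\sqrt{C_0}\,Xf,\ J^{1/2}f)\longmapsto Af$$
is well defined and extends to a contraction, as in Douglas' lemma [2]. Its two blocks give the required decomposition. ∎

*Proof of Theorem 4.1(i).* Fix $n_0$. For $n\ge n_0$, write $D=D_n-D_{n_0}$ and define
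$$
F_n=\min_{T\in\mathbb R^{d\times d},\ \|T\|_{\rm op}\le2}\Big(\|D-(T-I)X_n\|^2+\|(T-I)X_n\|^2\Big).
$$
Then $F_{n_0}=0$ and $\|D\|^2\le2F_n$.

Take a minimizer $T$. Replacing it by $TP_n$, we may assume $T=TP_n$. Put $\Lambda=T-I$ and $H=D-2\Lambda X_n$, so that $\|H\|^2\le2F_n$. For every contraction $O$, first-order optimality in the direction of $I+O$ gives $\langle H,OX_n\rangle\le\langle H,\Lambda X_n\rangle$. Hence
$$
\|HX_n^*\|_*\le2F_n. \tag{12}
$$

We use the same $T$ at the next step. Since $TR_n=0$, we have $\Lambda X_{n+1}=\Lambda\hat X_n+R_n$, and so
$$D+R_n-\Lambda X_{n+1}=D-\Lambda\hat X_n.$$
By (3), we also have $\|\Lambda X_{n+1}\|\le\|\Lambda\hat X_n\|$. As $D$ is $\mathcal F_{t_n}$-measurable,
$$
\begin{aligned}
F_{n+1}&\le\|D-\Lambda\hat X_n\|^2+\|\Lambda\hat X_n\|^2\\
&=F_n-2h\langle H,\Lambda a_n\rangle+2h^2\|\Lambda a_n\|^2+2h\|\Lambda b_n\|^2 .
\end{aligned}
$$
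If $F_n\le\delta^2$, then Lemma 4.4 applies, and (12) gives
$$|\langle H,\Lambda a_n\rangle|\le C\|HX_n^*\|_*+C\delta\|H\|\le C\delta^2.$$
Using $h\le\delta^2$, we conclude that $F_{n+1}\le F_n+C_2h\delta^2$ whenever $F_n\le\delta^2$.

By induction, $F_n\le(1+C_2)\delta^2$ for $n-n_0\le\lfloor1/(C_2h)\rfloor+1$. At most $C_2+1$ such blocks cover the mesh. Hence $\max_n\|D_n\|\le C\delta$, and (4) finishes the proof. ∎

**Remark 4.5 (comparison with [4]).** The modelling error of [4] satisfies the hypothesis of Theorem 4.1(i). Under that assumption the dependence on $\sigma$ can therefore be removed, with an absolute constant when $d\ge2k$. The sharpness in (ii) refers to the local hypothesis. We do not claim it for the supremum over the whole ball.

## Conclusion

We identified the best constants, up to absolute factors, in three strong error bounds for the Gramian DLRA of [6] with admissible data. In terms of the residual, they are $(\sigma+h)^{-1/2}$ for the scheme over all ranks, and $\min\{\sigma^{-1/2},(k/\sigma)^{1/3}\}$ for the continuous equations with $2\le k\le\sigma^{-2}/2$. Under approximability on a neighbourhood, the constant is $\sqrt{d/(d-k)}$.

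On the question raised in [6], Proposition 2.3 shows that the Gramian scheme is not uniformly preferable to the drift-only one. A small residual certifies the accuracy of the latter, but not of the former. The centred and Stratonovich formulations of [6], and the effect of Monte Carlo sampling, are not covered by these results.
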